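# ResNet with $d+1$ fixed neurons is a Universal Approximator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Jegelka proved that ResNets with one ReLU neuron per block are dense in $L^1(\mathbb R^d)$. Their construction chooses new weights for every block. We show that the whole network needs only $d+1$ distinct neurons, fixed once and for all, and that $d$ never suffice. On the unit cube, $d+1$ explicit one-neuron blocks with rational weights approximate every $L^p$ function, $1\le p<\infty$, when stacked in a suitable order. Five more blocks on the same neurons give the theorem on all of $\mathbb R^d$. For $d\ge2$, an $\alpha$-Hölder function on the cube is approximated to accuracy $\epsilon$ at depth $O(\epsilon^{-d/\alpha})$, which is optimal for any finite set of blocks.

## 1 Introduction

A universal approximation theorem has to let some resource grow. In the classical theorem this resource is the width [4]. It can also be the depth: fully connected ReLU networks of bounded width are universal [11], and for uniform approximation on $d$-dimensional cubes the least width is $d+1$ [6]. For ResNet [7], Lin and Jegelka [9] showed that a state of dimension $d$ and one hidden neuron per block suffice to approximate every integrable function. Later work studied approximation rates [10] and the least state dimension [19].

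One neuron per block cannot be improved. However, each block in [9] has its own weights, tuned to the target, and both their number and their size diverge as the error tends to zero. This suggests a question about the network as a whole:

*How many different neurons does a universal ResNet need, and do their weights have to depend on the target?*

Finitely many continuous maps can generate a dense semigroup, as was known to Schreier and Ulam [14], but a single generator may be arbitrarily complicated. The closest result with simple generators is due to Cai [2]. It gives $O(d^2)$ fixed affine and leaky-ReLU flow maps whose compositions are dense in $L^p$ on compact sets for $d\ge2$. That theorem also covers vector-valued targets, and it has no bound on the length of the composition.

Other results keep real parameters that depend on the target. These are the flow times in [5], the gains of the fixed one-neuron updates used for interpolation in [13], and the weights of the single repeated block in [18]. Cheng, Wang and Wang [3] reach $d+1$ hidden neurons in a feedforward network, using a specially designed activation and a bias that encodes the target.

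**Contributions.** We answer the question in the architecture of [9], with the ordinary ReLU and no extra channel.

- The least number of distinct neurons is exactly $d+1$, both on $Q=[0,1]^d$ and on $\mathbb R^d$.
- No hidden weight has to depend on the target. On $Q$, each neuron needs only one outgoing weight vector, so there are just $d+1$ different blocks.
- For $d\ge2$, these blocks approximate a continuous function on $Q$ at a depth proportional to the number of grid cells. This is the depth that [9] obtains with free real weights, and no finite set of blocks achieves a better order.

Write $[t]_+=\max\{t,0\}$. A *block* is a map $x\mapsto x+V[Ux+u]_+$ of $\mathbb R^d$, with $U\in\mathbb R^{1\times d}$, $V\in\mathbb R^{d\times1}$ and $u\in\mathbb R$. Its *neuron* is the function $[Ux+u]_+$. An *alphabet* is a finite set of blocks, and a *word* is a composition of them, read from right to left. A ResNet is a function $R=\mathcal L\circ W$, where $W$ is a word and $\mathcal L$ is linear. Its depth is the length of $W$.

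## 2 A motivating example

Consider the squared norm, the natural score for the unit ball classification problem in [9]. Suppose that we try to fit it by reusing $d$ neurons.

In general position, the $d$ hyperplanes of these neurons meet at a point. Every block commutes with dilations about that point. The network is therefore affine along each ray from it, whereas the squared norm is strictly convex along every line. This gives an error that no depth can remove.

**Proposition 2.1.** *Let $\ell_1,\dots,\ell_d$ be affine functions on $\mathbb R^d$. Let $W$ be any composition of maps $x\mapsto x+\sum_{i=1}^dV_i[\ell_i(x)]_+$, where the vectors $V_i$ may change from one map to the next. Then, for every affine $\mathcal L$,*
$$\int_Q\Big|\,\|x\|_2^2-\mathcal L(W(x))\Big|\,dx\ \ge\ \frac{8^{-d-3}}{d}.$$

The proof is in Appendix E. Thus $d$ neurons fail even if they are chosen for the target and all outgoing weights are free. Extending the target by zero gives the same conclusion on $\mathbb R^d$. We now show that one more neuron suffices, even with all hidden weights frozen.

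## 3 Universal approximation theorem

Write the state as $(x',z)$, with $x'=(x_1,\dots,x_{d-1})$. Our blocks change only the last coordinate $z$, whose initial value is $x_d$. We therefore identify a word with its last coordinate. Set
$$\beta=\tfrac98,\qquad \lambda=\tfrac89,\qquad s=\beta^{20}\in(10.5,10.6),\qquad c=288\,\frac{s-1}{s+1}\in(237,239).$$
The alphabet $\mathcal A_d$ consists of the $d+1$ blocks
$$
\begin{aligned}
C&:\ z\mapsto z-\tfrac19[z+288]_+,\\
F&:\ z\mapsto z+(s+1)[c-z]_+,\\
K_j&:\ z\mapsto z-\tfrac19[z-x_j]_+\qquad(1\le j\le d-1).
\end{aligned}
$$

**Theorem 3.1 (Universal approximation with $d+1$ fixed neurons).** *Let $d\ge1$ and $1\le p<\infty$.*

*(a) The ResNets over $\mathcal A_d$ are dense in $L^p(Q)$.*

*(b) There is an explicit alphabet $\mathcal A_d^+\supset\mathcal A_d$ of $d+6$ blocks, with the same $d+1$ neurons, whose ResNets are dense in $L^p(\mathbb R^d)$.*

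*In both cases the output layer is a multiple of $z$. For targets bounded by $1$ it can be taken to be $z$ itself.*

**Outline of the proof.** A fixed block can only bend the state at one place and by one amount. We first show that words in $C$ and $F$ move the state wherever we need it, at a constant cost per bit of precision. We then combine these motions with the bends to encode the grid cell containing the input, and to look up the value of the target on that cell.

**Proposition 3.2 (Basic operations).** *For $x'\in[0,1]^{d-1}$, words over $\mathcal A_d$ compute the following maps exactly.*

*(a) **Reflection and scaling:** $-z$, $\beta z$ and $\lambda z$, for $|z|\le50$.*

*(b) **Shifting:** $\tau_t(z)=z+t$, for $|z|\le50$, where $t\in2^{-b}\mathbb Z$, $b\ge1$ and $|t|\le32$.*

*(c) **Folding:** $G(z)=\max\{z,\ e+s(e-z)\}$, for $|z|\le20$, where $e\in(3.8,4.1)$ is a fixed number.*

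*(d) **Reading and bending, when $d\ge2$:** $z\pm x_j$ for $j<d$, and $\kappa(z)=z-\frac19[z]_+$, for $|z|\le20$.*

*The word in (b) has length $O(b)$, and the others have length $O(1)$. Parts (a)–(c) use only $C$ and $F$.*

The starting point is the identity $C^{20}F(z)=-z$ for $z\le c$. It allows us to undo $C$, although the alphabet contains no inverses. Fine shifts then come from expansions in the rational base $9/8$, in the spirit of [1].

**Sketch of the proof when $d=1$.** Here the only nonlinear basic operation is the fold. Many small folds roll up one end of an interval and approximate $\max\{z,u\}$. We collapse the cells to points one at a time, each time folding the points already formed out of the way. A second pass arranges these points into a small copy of the list of target values, which we then magnify. See Appendix B.

**Extension to higher dimensions.** Two opposite bends stretch the gap between two intervals and translate one relative to the other. Repeating this gives a staircase. A staircase followed by a sawtooth [15] translates any separated intervals by unrelated amounts, so it acts as a lookup table. We use staircases to write the index of the input's cell into $z$, and lookup tables to replace the index by a value. As in [9], we give up a thin region around the cell boundaries. See Appendix C. Appendix D adds the exact cut-off needed on $\mathbb R^d$.

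**Number of layers.** Let $\omega_f$ be the modulus of continuity of $f$ for the norm $\|\cdot\|_\infty$. For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the set of functions on $Q$ with $|f|\le1$ and $\omega_f(t)\le t^\alpha$.

**Theorem 3.3 (Optimal depth).** *Let $d\ge2$ and $1\le p<\infty$. Implied constants depend only on $d$, $p$ and $\alpha$.*

*(a) For every continuous $f:Q\to[-1,1]$ and every integer $n\ge2$, there is a word $W$ over $\mathcal A_d$ of length $O(n^d)$ with*
$$\|f-W\|_{L^p(Q)}\le2\omega_f(1/n)+O(1/n).$$
*In particular, depth $O(\epsilon^{-d/\alpha})$ gives error $\epsilon$ on $\mathcal H_\alpha$.*

*(b) For every alphabet of $m$ blocks and all small $\epsilon$, some $f\in\mathcal H_\alpha$ requires depth $\Omega(\epsilon^{-d/\alpha}/\log(m+1))$ for error $\epsilon$, even with a free affine output layer.*

One table entry per cell would cost $n^d\log n$ blocks. To remove the logarithm, we group cells into short runs, which can carry only few patterns of values [8], and decode each pattern once. This is Lupanov's device from circuit synthesis [12]. Yarotsky [16] used a similar cache in ReLU networks.

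## 4 Discussion and concluding remarks

**Weights vs order.** Apart from one output scale, all information about the target lies in the order of the blocks. A word of length $L$ over $\mathcal A_d$ holds at most $L\log_2(d+1)$ bits, and for fixed $d\geq 2$ the construction uses a constant fraction of them. Networks with unrestricted real weights can be shallower [17], because one weight can store many bits.

**Dropping layers.** Repeat the sequence $C,F,K_1,\dots,K_{d-1}$ periodically. Every word of length $L$ is a subsequence of $L$ periods. One periodic ResNet is therefore universal on $Q$ through the deletion of layers alone, with the same order of depth.

**Training and precision.** These results concern representation. They do not give a method for learning the order from samples. The constants are large, and the proof uses exact identities between the weights. We do not know whether small perturbations of $\mathcal A_d$ remain universal.

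**What remains.** On $\mathbb R^d$ the number of neurons is settled, but the least number of blocks is only located between $d+1$ and $d+6$. We have also not determined the optimal depth for $d=1$.

## A Notation and basic operations

Let $H(z)=\lambda z-32$, so that $H^{-1}(z)=\beta z+36$. The map $H$ multiplies $z+288$ by $\lambda$, and $C=H$ on the invariant half-line $[-288,\infty)$. For $z\le c$, the choice of $c$ gives
$$F(z)=c+s(c-z)=s(288-z)-288 .$$
Define the word $N=C^{20}F$. Since $s\lambda^{20}=1$,
$$N(z)=-z\quad(z\le c),\qquad\qquad C^{19}FN(z)=H^{-1}(z)\quad(|z|\le c).\tag{1}$$
For $x'\in[0,1]^{d-1}$, every block of $\mathcal A_d$ preserves the interval $[-288,6000]$. Hence every word satisfies
$$|W|\le6000\quad\text{on }Q.\tag{2}$$

**Proof of Proposition 3.2.**

(a) Reflection is given by (1). Consider the four maps $\lambda z\pm32$ and $\beta z\pm36$. Each is computed by a fixed word whenever $z$ and its image both lie in $[-230,230]$. Indeed, two of them are $H^{\pm1}$, and the other two are their conjugates by $N$.

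Composing them gives
$$z\ \mapsto\ \beta z-36\ \mapsto\ z-64\ \mapsto\ \lambda(z-64)+32\ \mapsto\ z+8 .$$
For $|z|\le166$, all these values lie in $[-230,230]$. Conjugating by $N$ gives $z-8$ on the same interval. Next, for $|z|\le150$, we can compute
$$z\ \mapsto\ \lambda z-32\ \mapsto\ \lambda z-24\ \mapsto\ z+9\ \mapsto\ z+1,$$
because both shifts by $\pm8$ receive inputs in $[-166,166]$. Conjugation gives $z-1$.

Finally, $\lambda z=H(z)+32$ and $\beta z=H^{-1}(z-32)$. For $|z|\le100$, the 32 unit shifts in either formula stay in $[-150,150]$. Thus $z\pm1$, $\lambda z$ and $\beta z$ are all available on $[-100,100]$.

(b) We treat $t\in8^{-n}\mathbb Z$ with $|t|\le32$ by induction on $n$. For $n=0$, use at most 32 unit shifts.

Let $n\ge1$. Since $8^n$ is invertible modulo $9$, there is $a\in\{-4,\dots,4\}$ such that $9$ divides the integer $8^n(t-a)$. Then $t'=\lambda(t-a)$ belongs to $8^{-(n-1)}\mathbb Z$, and $|t'|\le\frac89\cdot36=32$. For $|z|\le50$, compute
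$$z\ \mapsto\ \lambda z\ \mapsto\ \lambda z+t'\ \mapsto\ z+t-a\ \mapsto\ z+t .$$
The second arrow is the induction hypothesis. The other arrows act inside $[-100,100]$ and use $O(1)$ blocks. The total length is $O(n+1)$.

(c) If $|z|\le20$, then $|H^{-i}(z)|\le206$ for $0\le i\le4$. By (1), a word computes $H^{-5}(z)$. Follow it by $F$ and $C^5$. The result is $H^5FH^{-5}=G$, with
$$e=H^5(c)=\lambda^5\frac{576s}{s+1}-288\in(3.8,4.1).$$

(d) For $z\ge1$ we have $\beta K_j(z)=z+x_j/8$. Given $|z|\le21$, add $22$, apply this operation eight times, and subtract $22$. This computes $z+x_j$, and conjugation by $N$ gives $z-x_j$. Finally, $\kappa(z)=K_1(z+x_1)-x_1$. ∎

## B The one-dimensional case

We prove Theorem 3.1(a) for $d=1$. Let $\mathcal C$ be the set of uniform limits on $[0,1]$ of words in $C$ and $F$. Define
$$\Phi_u(z)=\max\{z,\ u+(u-z)/s\}=u-e+G\big(e+\lambda^{20}(u-z)\big).$$
This map fixes $[u,\infty)$ and reflects $(-\infty,u]$ with contraction factor $1/s$.

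Suppose that $g\in\mathcal C$ takes values in $[-4,4]$. By Proposition 3.2 and the density of dyadic numbers, $\mathcal C$ contains $-g$, $\beta^{\pm1}g$, $g+u$ and $\Phi_u\circ g$ for all real $|u|\le4$. All operations below stay in these ranges.

**Clipping.** Let $g\in\mathcal C$ take values in $[-3,3]$, and let $-3<u\le3$. Apply $\Phi_v$ successively for $v=-3+\eta,\,-3+2\eta,\,\dots,\,u$, where $\eta=(u+3)/k$ and $k$ is large. By induction, after the fold at $v$ the points with $g\ge v$ are unchanged, and all other points have values in $[v,v+\eta]$. Letting $k\to\infty$ gives $\max\{g,u\}\in\mathcal C$. By reflection we can also clip from above.

**Collapsing the cells.** Fix $n$ and $0<\delta<1/(7n)$. Put $t_k=k/n$ and $I_k=[t_{k-1}+6\delta,\ t_k-\delta]$. We construct $g_0,\dots,g_n\in\mathcal C$ such that:

1. $g_k(x)=x$ for $x\ge t_k$;
2. $g_k([0,t_k])\subset[t_k-\delta,t_k]$;
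3. $g_k$ is constant on each of $I_1,\dots,I_k$, with distinct values.

Take $g_0(x)=x$. Given $g_k$, choose $u\in(t_k,\,t_{k+1}-\delta/2)$ with $\Phi_u(t_k)=t_{k+1}-\delta/2$, and set
$$g_{k+1}=\max\{\Phi_u\circ g_k,\ t_{k+1}-\delta\}.$$
The fold maps $[t_k-\delta,t_k]$ injectively into $[t_{k+1}-\delta/2,\,t_{k+1}]$. So the old constants remain distinct and lie above the clipping level.

A point $x\in[t_k,u]$ is folded to $t_{k+1}-\delta/2-(x-t_k)/s$. This is below the clipping level when $x\ge t_k+6\delta$. Points $x\ge u$ are fixed by the fold. Therefore $g_{k+1}=t_{k+1}-\delta$ on $I_{k+1}$, and properties 1–3 follow.

**Assigning the values.** Sort the $n$ constants of $g_n$ as $y_1<\dots<y_n$, and let $v_1,\dots,v_n\in[-1,1]$ be their desired images. Put $\eta_k=\lambda^m(-s)^{n-k}$, with $m$ large. We arrange that at stage $k$ the image of $y_i$ is
$$y_k+\eta_k(v_i-v_k)\quad\text{for }i\le k,\qquad\qquad y_i\quad\text{for }i>k.$$
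This holds at stage 1. To pass to stage $k+1$, apply the fold $\Phi_u$ determined by
$$\Phi_u(y_k)=y_{k+1}+\eta_{k+1}(v_k-v_{k+1}).$$
As $m\to\infty$, its crease $u$ tends to $(y_k+sy_{k+1})/(s+1)\in(y_k,y_{k+1})$. For large $m$ it therefore separates the first $k$ images from the others. Since $\eta_{k+1}=-\eta_k/s$, the required formula follows.

After stage $n$, shift by $\eta_nv_n-y_n$, clip to $[-\lambda^m,\lambda^m]$, and multiply by $\beta^m$. This gives an element of $\mathcal C$ that is bounded by $1$ and takes arbitrarily prescribed values in $[-1,1]$ on $I_1,\dots,I_n$. These intervals omit a set of measure $7n\delta$. Letting $\delta\to0$, using the density of step functions, and scaling the output proves the claim. ∎

## C Extension to high dimension

Here $d\ge2$. We build all words from the operations of Proposition 3.2.

**Lemma C.1 (Staircase).** *Let $b\ge1$ be an integer. Let $I_1<\dots<I_M$ be closed intervals in $[-2,2]$ with gaps at least $2^{-b}$, and let $0\le t_1\le\dots\le t_M\le1$. There is a word $W$ of length $O(Mb)$ with $|W(z)-z-t_k|\le2^{-b}$ on each $I_k$.*

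*Proof.* Put $\bar\kappa(z)=-\kappa(-z)$. For dyadic $w\ge0$, consider
$$S_{m,w}(z)=\beta^m\Big(w+\kappa^m\big(\bar\kappa^m(z)-w\big)\Big),$$
where powers of $\kappa$ and $\bar\kappa$ denote iterates. Direct substitution gives
$$S_{m,w}(z)=z\quad(z\le0),\qquad\qquad S_{m,w}(z)=z+(\beta^m-1)w\quad(z\ge w).$$
If $|z|\le6$ and $\beta^mw\le2$, all intermediate values lie in $[-20,20]$.

Let $m=O(b)$ be least with $(\beta^m-1)2^{-b-1}\ge1$. Choose $u_k\in2^{-b-2}\mathbb Z$ so that $[u_k,\,u_k+2^{-b-1}]$ lies in the interval of length $2^{-b}$ immediately to the left of $I_k$. With $t_0=0$, choose dyadic $w_k\in[0,2^{-b-1}]$ such that
$$0\le t_k-t_{k-1}-(\beta^m-1)w_k\le2^{-b}/M .$$
Since $M\le2^{b+2}+1$, each $w_k$ needs $O(b)$ bits. Also $\beta^mw_k\le2$.

Apply $\tau_{u_k}S_{m,w_k}\tau_{-u_k}$ for $k=M,M-1,\dots,1$, in this order. Each step has length $O(b)$. A point of $I_k$ is fixed by the steps of index greater than $k$, and is then shifted to the right by each remaining step. Its total shift is $\sum_{i\le k}(\beta^m-1)w_i$, which is within $2^{-b}$ of $t_k$. Between steps it stays in $[-2,3]$, so the inputs to $S_{m,w_k}$ lie in $[-6,6]$. ∎

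**Lemma C.2 (Lookup table).** *Let $r=2^{-\ell}$, where $\ell\le b$ are positive integers and $3Mr\le1$. Let $I_1<\dots<I_M$ be closed intervals in $[0,r]$ with gaps at least $2^{-b}$. Let $t_k$ be real numbers with $I_k+t_k\subset[0,r]$. There is a word $W$ of length $O((M+b)b)$ with $|W(z)-z-t_k|\le2^{-b}$ on each $I_k$.*

*Proof.* Since $|t_k|\le r$, the numbers $t_k+2rk$ are nondecreasing and lie in $[0,1]$. By Lemma C.1, we can send $z\in I_k$ to within $2^{-b-1}$ of
$$y=z+t_k+2rk\in[0,1].$$
Note that $\operatorname{dist}(y,2r\mathbb Z)=z+t_k$.

For $1\le i\le\ell$, the map $\varphi_i(y)=2^{-i}-|y-2^{-i}|$ sends $[0,2^{1-i}]$ to $[0,2^{-i}]$ and preserves the distance to $2r\mathbb Z$. Hence $\varphi_\ell\circ\dots\circ\varphi_1(y)=\operatorname{dist}(y,2r\mathbb Z)$ on $[0,1]$.

To compute these maps, use the identity
$$|z|=G\big(e+\bar\kappa^{20}(z)\big)-e .$$
Replacing $e$ in the two shifts by a dyadic $e'$ changes the result by at most $(s+1)|e-e'|$. A word of length $O(b)$ therefore approximates $\varphi_i$ on $[-1,2]$ within $2^{-b-1}/\ell$. The $\varphi_i$ are 1-Lipschitz, so the accumulated error never exceeds $2^{-b}$. In particular, all inputs remain in $[-1,2]$. ∎

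**Proof of Theorem 3.3(a).** Write $\omega=\omega_f(1/n)$ and $\delta=n^{-p-1}/4$. Divide $Q$ into $n^d$ equal cells. Call $x$ *good* if every coordinate is at distance at least $\delta$ from $n^{-1}\mathbb Z$. The other points have measure at most $2dn\delta\le dn^{-p}$.

For good $x$, put $i_j=\lfloor nx_j\rfloor$ and give its cell the index
$$k=i_d+\sum_{j<d}n^ji_j\in\{0,\dots,n^d-1\}.$$

*Patterns.* Let $\Delta=\omega+1/n$. To the cell with center $\bar x$ assign the value
$$v=\max\{-1,\ \Delta\lfloor f(\bar x)/\Delta\rfloor\}\in[-1,1].$$
Then $|f-v|\le2\omega+1/n$ on the cell.

Set $q=\lceil\frac12\log_3n\rceil$. Split each row of cells parallel to the last axis into $\lceil n/q\rceil$ runs of at most $q$ consecutive cells. The *pattern* of a run is its sequence of values. The integers $\lfloor f(\bar x)/\Delta\rfloor$ lie in $[-n,n]$ and differ by at most $1$ on neighboring cells. So the number $P$ of patterns satisfies
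$$P\le(2n+1)3^q=O(n^{3/2}).$$
Number the patterns from $0$ to $P-1$.

*Scales.* Let $M=\max\{n^d,qP\}$. Choose in turn:

- the largest power $r$ of $1/2$ with $3Mr\le1$;
- the largest power $\rho$ of $\lambda$ with $\rho\le r/3$;
- the largest power $\theta$ of $\lambda$ with $\theta M\le\delta\rho$;
- the least integer $b$ with $(d+1)2^{-b}\le\theta\delta/2$.

The numbers $b$, $\log(1/r)$, $\log(1/\rho)$ and $\log(1/\theta)$ are all $O(\log n)$, and $2^{-b}\le r$. Put $\sigma=\theta/n$. For integers $0\le k<k'\le M$, write
$$\langle k,k'\rangle=[\sigma k+\theta\delta/2,\ \sigma k'-\theta\delta/2]\subset[0,r].$$
Intervals with nonoverlapping index ranges are at least $\theta\delta\ge2^{-b}$ apart. We now follow a good input through three stages.

*Stage 1: encoding the cell.* Scale the last coordinate to $z=\theta x_d$. Then, for $j=1,\dots,d-1$, do the following:

1. Add $x_j$.
2. Apply Lemma C.1 to the intervals $[i/n+\delta/2,\ (i+1)/n-\delta/2]$ with shifts $\theta n^{j-1}i$, for $0\le i<n$.
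3. Subtract $x_j$.

Before each round, $|z|\le\theta n^{d-1}+(d-1)2^{-b}\le\delta/2$. Thus $z+x_j$ lies in the interval of index $i_j$. At the end, $z$ is within $(d-1)2^{-b}$ of
$$\theta\Big(x_d+\sum_{j<d}n^{j-1}i_j\Big)=\sigma(k+y),\qquad y=nx_d-i_d\in[n\delta,\,1-n\delta].$$
In particular, $z\in\langle k,k+1\rangle$.

*Stage 2: merging equal patterns.* Suppose that a run has cell indices $k_0,\dots,k_1-1$ and pattern $\pi$. Assign to $\langle k_0,k_1\rangle$ the shift $\sigma(q\pi-k_0)$. Apply Lemma C.2 to all runs at once. The shifted intervals lie in $[0,\sigma qP]\subset[0,r]$, as required.

If $k=k_0+i$, the new value is within $d2^{-b}$ of $\sigma(q\pi+i+y)$. It therefore lies in $\langle q\pi+i,\,q\pi+i+1\rangle$.

*Stage 3: decoding.* The pair $(\pi,i)$ determines the value $v$ of the cell. Apply Lemma C.2 to the intervals $\langle q\pi+i,\,q\pi+i+1\rangle$, with shifts $\rho(1+v)-\sigma(q\pi+i)$. The shifted intervals lie in $[0,2\rho+\sigma]\subset[0,r]$.

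The result is within $(d+1)2^{-b}$ of $\rho(1+v)+\sigma y$. Multiply by $1/\rho$ and subtract $1$. The output is within $(\sigma+\theta\delta/2)/\rho\le2/n$ of $v$. Hence
$$|W(x)-f(x)|\le2\omega+3/n\qquad\text{for all good }x.\tag{3}$$
By (2), the remaining points contribute $O(1/n)$ to the $L^p$ error.

*Length.* Stage 1 uses $O(n\log n)$ blocks. Stage 2 uses $O\big((n^d/q+\log n)\log n\big)=O(n^d)$ blocks. Stage 3 uses $O(n^{3/2}\log^2n)$ blocks. Since $d\ge2$, the total is $O(n^d)$. ∎

Theorem 3.1(a) for $d\ge2$ follows by the density of continuous functions and scaling of the output.

## D Extension to the whole space

We prove Theorem 3.1(b). Let
$$B(z)=z+\frac{288}{c+288}[c-z]_+ .$$
This increasing bijection contracts $(-\infty,c]$ towards $c$, and $B(-288)=0$. The alphabet $\mathcal A_d^+$ consists of $\mathcal A_d$, the block $B$, and the four blocks
$$
\begin{aligned}
B^{-1}(z)&=z-\tfrac{288}{c}[c-z]_+,&\qquad \max\{z,c\}&=z+[c-z]_+,\\
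C^{-1}(z)&=z+\tfrac18[z+288]_+,&\qquad \min\{z,-288\}&=z-[z+288]_+ .
\end{aligned}
$$
No new neuron appears. It suffices to approximate a continuous $f$ with $|f|\le1$ and support in $(-T,T)^d$.

**Further operations.** Put $a=C^6(c)\in(-29,-28)$. Conjugating the two clipping blocks by $B$ and $C^6$ gives $\min\{z,0\}$ and $\max\{z,a\}$ on all of $\mathbb R$. Let $\operatorname{cl}$ be their composition, which clips to $[a,0]$.

Define $\Theta_{j,m}=C^{m-1}K_jC^{-m}$ and $\eta_{j,m}=\lambda^m(x_j+288)/8$. Since $K_j(z)=\min\{z,\ \lambda z+x_j/9\}$, we have
$$\Theta_{j,m}(z)=\min\{\beta z+36,\ z+\eta_{j,m}\}\tag{4}$$
whenever $z$ and $z+\eta_{j,m}$ are at least $-288$.

Using the words of Proposition 3.2, let $\psi$ be the word
$$\psi=\tau_{-6}\circ G\circ\tau_6\circ\min\{\cdot,0\}\circ\tau_1\circ\operatorname{cl}.$$
It does not depend on $x'$, and it is bounded and Lipschitz. It vanishes for $z\ge-1$, while $\psi(-2)=-1$ and $\psi(-4)>1$.

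**Cutting off $x'$.** Fix $0<\epsilon\le1$. We construct $T'\ge T$ and a word $\Pi$, bounded by $\sup|\psi|$, such that
$$
\begin{aligned}
&\Pi(x',z)=0&&\text{if }z\ge0\text{ or }\|x'\|_\infty\ge T',\\
&|\Pi(x',z)-\psi(z)|=O(\epsilon)&&\text{if }z\in[-4,0]\text{ and }\|x'\|_\infty\le T.
\end{aligned}\tag{5}
$$
For $d=1$, take $\Pi=\psi$. Now let $d\ge2$.

Choose $l$ with $B^{-l}(30)\le-T$, and put $E_j=B^lK_jB^{-l}$. This map never increases $z$. It fixes $z\le30$ when $x_j\ge-T$. There is also $T_1\ge T$ such that $E_j(z)\le0$ whenever $z\le30$ and $x_j\le-T_1$.

Next choose $m$ so that $|\eta_{j,m}|\le\epsilon/d$ for $|x_j|\le T_1$. Then choose $T'\ge T_1$ so that $\eta_{j,m}\ge30$ for $x_j\ge T'$. The word $\Pi$ applies, in order:

1. $\operatorname{cl}$, and then $\operatorname{cl}\circ\,\Theta_{j,m}$ for each $j<d$;
2. $N$, then all the $E_j$, and then $N$ again;
3. $\psi$.

Step 1 always ends in $[a,0]$. By (1), both copies of $N$ in step 2 act as reflections, so step 2 never decreases $z$. If some $x_j\le-T_1$, step 2 ends with $z\ge0$, and $\Pi=0$.

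Otherwise every $\eta_{j,m}$ is at least $-\epsilon/d$. Since $\beta a+36>0$, formula (4) shows that each update in step 1 is $z\mapsto\operatorname{cl}(z+\eta_{j,m})$. If the input has $z\ge0$, or if some $x_j\ge T'$, the value reaches $0$ during step 1. It then stays above $-1$, so again $\Pi=0$.

Finally, if $\|x'\|_\infty\le T$ and $z\in[-4,0]$, step 1 changes $z$ by at most $\epsilon$ and step 2 is the identity. This proves (5).

**Preparing $x_d$.** Let $\Gamma$ be the group of increasing piecewise linear bijections generated by $B$ and $C$. Every bounded interval is mapped into $[0,1]$ by $BC^kB^k\in\Gamma$ for large $k$. The element
$$(B^2C^{-1}B^{-2})(C^6B^{-1}C^{-6})$$
fixes $[a,B(0)]\supset[0,1]$ pointwise, and its iterates send every other point to $\pm\infty$.

By conjugation we obtain $X\in\Gamma$ with the same behavior for a compact interval $Y\supset[-T,T]$. Choose $\gamma\in\Gamma$ with $\gamma(Y)\subset[0,1]$. These choices depend only on $T$.

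**Approximation on a box.** Let $\Omega=[-T',T']^{d-1}\times Y$. Choose a measurable $g:\Omega\to[-4,0]$ with $\psi(g(x))=f(x)$ when $\|x'\|_\infty\le T$, and $g(x)=0$ otherwise. By (5),
$$\|\Pi(x',g(x))-f(x)\|_{L^p(\Omega)}=O(\epsilon),$$
with a constant that depends on $T$ but not on $T'$.

Take $m'$ so large that $\xi_j=\frac12+\eta_{j,m'}$ lies in $[0,1]$ for $|x_j|\le T'$. On $|z|\le20$, the word $\tau_{1/2}\Theta_{j,m'}$ computes $z+\xi_j$, its conjugate by $N$ computes $z-\xi_j$, and $BCB^{-1}$ computes $\kappa$. Thus all operations of Proposition 3.2 are available with $\xi_j$ in place of $x_j$, and none uses a clipping block.

By (3), or by Appendix B when $d=1$, such words approximate in measure every measurable function of $(\xi_1,\dots,\xi_{d-1},z)\in Q$ with values in $[-1,1]$. Multiplying by $\beta^6>2$ and subtracting $2$ extends this to values in $[-4,0]$.

The map $x\mapsto(\xi_1,\dots,\xi_{d-1},\gamma(x_d))$ is a bi-Lipschitz embedding of $\Omega$ in $Q$. So words of the form $W\gamma$ approximate $g$ in measure on $\Omega$. Since $\Pi$ is bounded and Lipschitz, we can fix $W$ with
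$$\|\Pi W\gamma-f\|_{L^p(\Omega)}=O(\epsilon).$$

**Cutting off $x_d$.** The word $W$ contains $F$, which tends to $+\infty$ at both ends of the line. Each of its other blocks is an increasing bijection in $z$. Therefore $W(x',z)\to+\infty$ as $|z|\to\infty$, uniformly for $\|x'\|_\infty\le T'$.

Consider $R_k=\Pi W\gamma X^k$. On $\Omega$ it equals $\Pi W\gamma$, and it vanishes when $\|x'\|_\infty\ge T'$. Fix $\delta>0$. Since $X$ is increasing, $|X^k(x_d)|\to\infty$ uniformly over $\operatorname{dist}(x_d,Y)\ge\delta$. By (5), $R_k$ vanishes at all such points once $k$ is large.

Outside $\Omega$, the target is zero, while $R_k$ is bounded by $\sup|\psi|$ and supported on a set of measure at most $2\delta(2T')^{d-1}$. Taking $\delta$ small and then $k$ large gives $\|R_k-f\|_{L^p(\mathbb R^d)}=O(\epsilon)$. ∎

## E Proofs of the lower bounds

**Proof of Proposition 2.1.** Put $R=\mathcal L\circ W$ and $f(x)=\|x\|_2^2$. We find a cube $Q_0\subset[\frac14,\frac34]^d$ of side $\frac18$ and a vector field $v$ on it such that
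$$R(x)-2R(x+v(x))+R(x+2v(x))=0,\qquad \frac1{16\sqrt d}\le\|v(x)\|_2\le\frac18 .\tag{6}$$

Suppose first that the gradients of the $\ell_i$ do not span $\mathbb R^d$. Take a unit vector $w$ orthogonal to all of them. Every block commutes with translations along $w$, so (6) holds for $v=w/8$ and any $Q_0$.

Otherwise the $\ell_i$ have a common zero $o$. Every block commutes with positive dilations about $o$, so $R$ is affine on each ray from $o$. Choose $Q_0$ at distance at least $\frac18$ from $o$, by taking its first side to be $[\frac14,\frac38]$ or $[\frac58,\frac34]$. Let $D=\max_{x\in Q_0}\|x-o\|_2$. Since $Q_0$ has diameter $\sqrt d/8$, we have $\|x-o\|_2\ge D/(1+\sqrt d)$ on $Q_0$. Thus (6) holds for $v(x)=(x-o)/(8D)$.

In both cases, the maps $x\mapsto x+iv(x)$ for $i=0,1,2$ send $Q_0$ injectively into $Q$, with Jacobian at least $1$. The second difference of $f$ in (6) is $2\|v(x)\|_2^2$. Integrating gives
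$$4\|f-R\|_{L^1(Q)}\ \ge\ \int_{Q_0}2\|v(x)\|_2^2\,dx\ \ge\ \frac{8^{-d}}{128\,d}.\qquad∎$$

**Proof of Theorem 3.3(b).** This is the usual entropy argument [8]. It suffices to treat $p=1$.

For a set $S$ of open cells of side $1/n$, let $f_S(x)$ be the $\alpha$-th power of the $\|\cdot\|_\infty$-distance from $x$ to the complement of their union. Then $f_S\in\mathcal H_\alpha$, and $\|f_S-f_{S'}\|_1$ is a fixed positive multiple of $n^{-d-\alpha}|S\triangle S'|$.

The Gilbert–Varshamov bound gives $2^{\Omega(n^d)}$ sets whose pairwise symmetric differences have size at least $n^d/4$. For a suitable $n=\Theta(\epsilon^{-1/\alpha})$, the corresponding functions are $4\epsilon$-separated. Their $\epsilon$-approximants are then $2\epsilon$-separated and have norm at most $2$.

For a fixed word, varying the affine output layer gives a linear space of dimension at most $d+1$. By comparing volumes, this space contains at most $(3/\epsilon)^{d+1}$ of the approximants. There are at most $(m+1)^L$ words of length at most $L$. If depth $L$ suffices for all of $\mathcal H_\alpha$, then
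$$(m+1)^L\,(3/\epsilon)^{d+1}\ \ge\ 2^{\Omega(\epsilon^{-d/\alpha})},$$
and taking logarithms gives the claim. ∎
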